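# Necessary and Sufficient Conditions for Distributed Optimization within Prescribed Time by Locally Lipschitz Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which families of optimization problems a network of high-order agents can solve exactly at a prescribed time with bounded states and inputs. The controllers are finite-dimensional, locally Lipschitz before the deadline, and free to evaluate local data at auxiliary points. The agents are strict-feedback systems with linearly bounded uncertainties and bounded matched disturbances, on a connected undirected graph. Each objective or constraint function has a locally Lipschitz gradient and is convex, polynomial, or globally gradient-Lipschitz. We prove that a family is solvable if and only if a minimizer can be selected as a piecewise continuous function of the problem data. Necessity holds even for centralized controllers and general agents. Sufficiency is attained by a smooth distributed cascade with at most $n+3$ states per agent, where $n$ is the dimension of the decision variable. This cascade performs an exhaustive search and is not efficient. For polynomial or globally gradient-Lipschitz data, the controller states can also be kept bounded if and only if some selection is piecewise uniformly continuous. In this setting, one controller solves all unconstrained problems with a unique global minimizer, convex or not. No locally Lipschitz controller solves all smooth convex problems, and none solves all smooth strictly convex problems with bounded controller states.

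## I. Introduction

In distributed optimization, each agent holds a private objective function, and the agents must steer their outputs to a minimizer of the sum. Prescribed-time control [1] uses gains that diverge at a chosen deadline to make the convergence exact. The approach is meaningful only if the plant states and inputs remain bounded while the gains diverge.

Zuo, Zhu, Wang, Chen and Song [2] formulated this task for high-order nonlinear multi-agent systems (MASs) and called it distributed prescribed-time convex optimization. Their solution is a cascade. A time-scaled version of the proportional-integral flow of [3] estimates the optimum, and local controllers track the estimate. Every local objective is assumed to be strongly convex with a Lipschitz gradient, and constraints are left as an open direction. Related designs treat measured gradients [4], zero-gradient-sum flows [5], constraints on unbalanced digraphs [6], and generalized Nash equilibria [7].

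These works give sufficient conditions for particular algorithms. The available converse results concern the growth of the gain [8], [9] and sensitivity to noise [10]. To our knowledge, none identifies the objective functions for which the task is possible. It is therefore unclear whether strong convexity is needed, whether convexity is enough, and whether the cascade structure loses anything.

We answer these questions for controllers that are locally Lipschitz before the deadline. The contributions are as follows.

First, we characterize solvability, under Assumptions 2.1–2.3 below. A family of problems is solvable exactly when its minimizers admit a piecewise continuous selection. The condition does not involve the deadline, the graph or the order of the agents. We also give exact conditions for three variants of the task, including the one with bounded controller states.

Second, we show that the cascade structure loses nothing. Whatever a centralized locally Lipschitz controller of any dimension can solve, a smooth distributed generator followed by a linear tracker can also solve. The generator has an adaptive clock that performs an unbounded, problem-dependent amount of work in each time slot without finite escape.

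Third, we decide several natural families. Unconstrained problems with a unique global minimizer are solvable, as are polynomial problems and unconstrained real-analytic convex problems. The family of all $C^\infty$ convex problems is not. Convex constrained problems with a unique minimizer are solvable when Lagrange multipliers exist, but not in general.

Several ingredients are classical. Piecewise continuity and its relation to eventually constant sequences of continuous maps come from real analysis [11], [12]. Similar function classes describe regularizable inverse problems [13] and computation with finitely many revisions [14]. Search through a countable dense list appears in universal adaptive control [15], and simulation of programs by smooth differential equations appears in [16]. The tracker is of a known type [1], [17]. What is new here is the equivalence with prescribed-time solvability, its distributed realization, and its consequences.

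Section II formulates the problem. Section III states the criteria and proves necessity. Sections IV and V construct the generator and the tracker and prove sufficiency. Section VI treats specific families, and Section VII concludes.

## II. Notations and Problem Formulation

### A. Notations

The initial time is $t_0$ and the prescribed duration is $T>0$. Let
$$\mathcal T_p=[t_0,t_0+T),\qquad \mu(t)=\frac1{T+t_0-t},$$
so that $\dot\mu=\mu^2$ and $\int_{\mathcal T_p}\mu\,dt=\infty$. For $k\ge1$, put $t_k=t_0+T(1-2^{-k})$. The interval $J_k=[t_{k-1},t_k]$ is called slot $k$, and $\mu\le 2^k/T$ on it. The agents are $\mathcal V=\{1,\dots,N\}$. Their graph has weights $a_{ij}$ and Laplacian $\mathcal L$.

### B. Problem Formulation

Consider the MAS
$$\dot\xi^i=g^i(\xi^i,u^i,d^i(t)),\qquad i\in\mathcal V, \tag{1}$$
where the output $y^i\in\mathbb R^n$ is a subvector of $\xi^i$. The disturbance $d^i$ is measurable with values in a compact set. The map $g^i$ is continuous, and locally Lipschitz in $(\xi^i,u^i)$ uniformly in $d^i$. All necessity results hold for (1). The sufficiency results use the following two assumptions.

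**Assumption 2.1.** The graph is undirected and connected.

**Assumption 2.2.** Omitting the superscript $i$, each agent has state $\xi=x=(x_1,\dots,x_m)$ with $x_l\in\mathbb R^n$, output $y=x_1$, and dynamics
$$\dot x_l=x_{l+1}+\varphi_l(x,d)\quad(l<m),\qquad \dot x_m=u+\varphi_m(x,d). \tag{2}$$
For an unknown constant $\theta$,
$$\|\varphi_l\|\le\theta\sum_{j=2}^{l}\|x_j\|\quad(l<m),\qquad \|\varphi_m\|\le\theta(1+\|x\|).$$

This class contains the disturbed chain-integrator agents of [2], and also its strict-feedback agents under the linear growth bound used there.

The optimization problem is
$$\min_{z\in\mathbb R^n} f(z)=\sum_{i=1}^Nf^i(z)\quad\text{s.t.}\quad c^i(z)\le0,\quad i\in\mathcal V, \tag{3}$$
where $c^i:\mathbb R^n\to\mathbb R^r$. The case $r=0$ is unconstrained. An affine equality is written as two inequalities.

**Assumption 2.3.** Each $f^i$ and each component of $c^i$ has a locally Lipschitz gradient. Each of these functions is convex, or is a polynomial, or has a globally Lipschitz gradient. No degree or Lipschitz constant is assumed known.

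Assumption 2.3 is in force throughout. Agent $i$ can evaluate $F^i=(\nabla f^i,c^i,\nabla c^i)$ at points of its choice, as it can evaluate $\nabla f^i$ in [2]. We identify a problem with its data $F=(F^1,\dots,F^N)$ and write $S(F)$ for its set of global minimizers. A problem is *convex* if all its functions are convex.

A *family* $\mathcal F$ is any set of problems with $S(F)\neq\emptyset$. Topological terms refer to the metric of locally uniform convergence,
$$\varrho(F,\tilde F)=\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{\|z\|\le j}\|F(z)-\tilde F(z)\|\Big\}.$$

**Definition 2.1.** A *well-posed controller* has a finite-dimensional state $\zeta$ with a fixed initial value and the form
$$\begin{aligned}(\dot\zeta,u)&=h\big(t,\zeta,\xi,F(q_1),\dots,F(q_J)\big),\\ q_j&=h_j(t,\zeta,\xi),\qquad j=1,\dots,J.\end{aligned} \tag{4}$$
The maps $h,h_j$ are defined and continuous for $t\in\mathcal T_p$ and all values of the other arguments. They are locally Lipschitz in those arguments, locally uniformly in $t$. Their growth as $t\to t_0+T$ is unrestricted.

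The controller is *distributed* if $\zeta=(\zeta^1,\dots,\zeta^N)$ and agent $i$ uses only $t$, $\xi^i$, $F^i$, $\zeta^i$ and the states $\zeta^j$ of its neighbors. It is a *cascade* if $\dot\zeta$ and the $q_j$ do not depend on $\xi$.

**Definition 2.2.** A controller *solves distributed prescribed-time optimization (DPTO) on $\mathcal F$* if the following hold for every $F\in\mathcal F$, every initial plant state and every disturbance:

1. The solution exists on $\mathcal T_p$, and all outputs converge to a common point of $S(F)$ as $t\to t_0+T$.
2. The signals $\xi$ and $u$ are bounded on $\mathcal T_p$.

For strongly convex unconstrained problems, these are the requirements of [2]. The design may depend on the graph and on $\mathcal F$, but not on the member $F$.

**Definition 2.3.** A *selection* is a map $s:\mathcal F\to\mathbb R^n$ with $s(F)\in S(F)$. It is *piecewise continuous* if $\mathcal F$ is a countable union of relatively closed subfamilies on each of which $s$ is continuous. It is *piecewise uniformly continuous* if the subfamilies can be chosen so that $s$ is uniformly continuous on each.

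## III. Solvability Criteria

### A. Main Results

**Theorem 3.1.** Under Assumptions 2.1–2.3, the following are equivalent for every family $\mathcal F$.

- (i) Some well-posed controller solves DPTO on $\mathcal F$.
- (ii) $\mathcal F$ has a piecewise continuous selection.
- (iii) A smooth distributed cascade with at most $n+3$ controller states per agent solves DPTO on $\mathcal F$.

The implication (i)$\Rightarrow$(ii) holds for all agents (1).

The designs in [2] also keep the controller states bounded. This additional requirement has its own criterion.

**Theorem 3.2.** Let Assumptions 2.1–2.3 hold, and suppose every function in $\mathcal F$ is a polynomial or has a globally Lipschitz gradient. Some well-posed controller solves DPTO on $\mathcal F$ with bounded $\zeta$ if and only if $\mathcal F$ has a piecewise uniformly continuous selection. A smooth distributed cascade then suffices. Necessity holds for all agents (1).

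The next theorem shows what changes when the boundedness requirement is removed or strengthened.

**Theorem 3.3.** Let Assumptions 2.1–2.3 hold, and let $\mathcal F$ consist of convex problems.

- (a) Some well-posed controller meets requirement 1 of Definition 2.2 if and only if some selection is a pointwise limit of continuous maps $\mathcal F\to\mathbb R^n$.
- (b) Some well-posed controller solves DPTO with bounds on $\xi,u$ that are locally uniform in $F$, for each initial state and disturbance, if and only if there is a continuous selection $s$. The bounds can then be made to depend on $F$ only through $\|s(F)\|$.

### B. Proofs of Necessity

Fix one initial plant state and one disturbance. Write $y(t;F)$ for the output of agent 1 and set
$$s(F)=\lim_{t\to t_0+T}y(t;F).$$
Requirement 1 makes $s$ a selection.

**Lemma 3.1.** Suppose $F_k\to F$ and the closed-loop solution for $F$ exists on $[t_0,t']\subset\mathcal T_p$. Then, for large $k$, the solution for $F_k$ exists on $[t_0,t']$, and these solutions converge uniformly to the solution for $F$.

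**Proof:** On a compact tube around the solution for $F$, the closed-loop vector field for $F$ is Lipschitz in the state. The query points from this tube form a bounded set, so the vector fields for $F_k$ converge uniformly on the tube. Gronwall's inequality gives the claim. ∎

**Proof of Theorem 3.1, (i)$\Rightarrow$(ii):** For $M\in\mathbb N$, let $\mathcal F_M$ consist of those $F\in\mathcal F$ for which $y(\cdot;F)$ is $M$-Lipschitz on $\mathcal T_p$. Bounded $\xi$, $u$ and $d$ give bounded $\dot y$, so these sets cover $\mathcal F$. They are relatively closed by Lemma 3.1. On $\mathcal F_M$,
$$\|s(F)-y(t;F)\|\le M(T+t_0-t). \tag{5}$$
Thus $s$ is a uniform limit of continuous maps on $\mathcal F_M$, and is continuous there. ∎

**Proof of necessity in Theorem 3.2:** Let $\mathcal K_M$ be the set of problems with $\|F(0)\|\le M$ in which every gradient is either $M$-Lipschitz or a polynomial map with degree and coefficients bounded by $M$. These sets cover $\mathcal F$. They are compact by the Arzelà–Ascoli theorem.

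Let $\mathcal F_M$ now consist of those $F\in\mathcal F\cap\mathcal K_M$ for which $y(\cdot;F)$ is $M$-Lipschitz and $\|(\xi,\zeta)\|\le M$ on $\mathcal T_p$. These sets are relatively closed and cover $\mathcal F$.

Take $F$ in the closure of $\mathcal F_M$ in $\mathcal K_M$. By Lemma 3.1, its solution obeys both bounds on its maximal interval of existence. That interval is therefore $\mathcal T_p$. The limit of $y(t;F)$ exists and satisfies (5), so it defines a continuous extension of $s$ to a compact set. Hence $s$ is uniformly continuous on $\mathcal F_M$. ∎

**Proof of necessity in Theorem 3.3:** For (a), $s$ is the pointwise limit of the continuous maps $y(t_k;\cdot)$. For (b), inequality (5) holds with a single $M$ on a neighborhood of each problem. ∎

**Remark 3.1.** The proof of (i)$\Rightarrow$(ii) uses only continuity of $F\mapsto y(t;F)$ before the deadline. It remains valid if requirement 2 is replaced by $\dot y\in L^2(\mathcal T_p)$, with Hölder constants in place of Lipschitz constants. Discontinuous or hybrid controllers, such as normalized gradient flows [18], need not have this continuity. Our impossibility results do not cover them.

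## IV. Design of the Optimum Generator

The generator must evaluate continuous functionals of the whole problem $F$ using finitely many states. It does so by testing finitely many values of $F$ at a time.

The *sample topology* on problems is the metrizable topology of pointwise convergence of $F$ on $\mathbb Q^n$. Let $\mathcal P_L$ be the set of problems in which every function is convex, is a polynomial of degree at most $L$, or has an $L$-Lipschitz gradient. Every problem lies in $\mathcal P_L$ for all large $L$.

**Lemma 4.1.** Each $\mathcal P_L$ is closed in the sample topology, and on $\mathcal P_L$ this topology coincides with that of $\varrho$.

The proof is in the appendix. Put $\epsilon_k=2^{-mk}$.

**Theorem 4.1.** Let Assumption 2.1 hold and let $\mathcal A$ be a set of problems. For $k\ge1$, let $s_k:\mathcal A\to\mathbb R^n$ be continuous in the sample topology, with $\|s_k\|\le k$.

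(a) There is a smooth distributed generator with at most $n+3$ states per agent, including a state $\varpi^i\in\mathbb R^n$, whose solution exists on $\mathcal T_p$ for all $F\in\mathcal A$. It satisfies $\|\varpi^1\|\le k$ on $J_k$. For $k\ge2$, $t\in J_k$ and $z\in\mathbb R^n$,
$$\|\varpi^1(t)-z\|\le\max_{l\in\{k-1,k\}}\|s_l(F)-z\|+2\epsilon_{k-1}. \tag{6}$$

(b) Given compact sets $Z_k\subset\mathcal A$, there is a smooth distributed generator whose only states are $\varpi^i$ and $\eta^i\in[0,1]$. It has the same properties, except that (6) is asserted only when $F\in Z_{k-1}$.

We first describe the generator. Fix a spanning tree rooted at agent 1. Agent $i$ has depth $D_i\le N-1$ and, if $i\ne1$, parent $\mathrm{pa}(i)$. Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,1/3]$ and $H=1$ on $[2/3,\infty)$. All generator states start at zero.

### A. Tests

A *test* consists of a nonempty finite set $Q\subset\mathbb Q^n$, rational vectors $v^i_q$ for $i\in\mathcal V$ and $q\in Q$, and a rational $\delta>0$. There are countably many tests. The mismatch of test $j$ is
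$$E_j(F)=\max_{i\in\mathcal V,\,q\in Q}\|F^i(q)-v^i_q\|/\delta .$$
Let $O_j=\{F\in\mathcal A:E_j(F)<1\}$. Call test $j$ *$k$-decisive* if $O_j\neq\emptyset$ and $s_k(O_j)$ has diameter at most $\epsilon_k$. In that case, fix a point $z_{k,j}\in s_k(O_j)$. Then
$$\forall F\in\mathcal A,\ \forall k:\quad E_j(F)<1/3\ \text{ for some $k$-decisive test } j. \tag{7}$$
Indeed, by continuity there are $Q$ and a rational $\delta$ such that changing the samples on $Q$ by less than $2\delta$ changes $s_k(F)$ by at most $\epsilon_k/2$. Choose $v^i_q$ at distance less than $\delta/3$ from $F^i(q)$.

### B. Adaptive Clocks

Let $\gamma\ge0$ be smooth on $\mathcal T_p$, vanish near every $t_k$, and satisfy $\int_{J_k}\gamma\,dt=1$. Define
$$\Delta_k=\ln(2k/\epsilon_k),\qquad \rho_0=0,\qquad\rho_k=\rho_{k-1}+1+\Delta_k .$$
Each agent has a clock $\sigma^i$. Agent 1 also has a counter $w$, which records how much successful testing has been done. On $J_k$,
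$$\begin{aligned}\dot\sigma^1&=\gamma(t)\,e^{\sigma^1}\big(1-H(w-\rho_k)\big),\\ \dot\sigma^i&=\gamma(t)\,e^{\sigma^i+D_i}\big(\sigma^{\mathrm{pa}(i)}-\sigma^i\big),\qquad i\ne1.\end{aligned} \tag{8}$$
Left alone, the root clock would escape to infinity within the slot. The counter stops it once enough tests have succeeded.

### C. The Program

For $l\ge1$, let $W_l=[l(N+1),\,l(N+1)+1]$. Let $b\ge0$ be smooth, supported in the interiors of these windows, with $\int_{W_l}b=\ln3$. Put $\beta^i=b(\sigma^i)\dot\sigma^i$.

The program is an infinite list of instructions, each assigned to one agent. That agent applies instruction $l$ while its own clock lies in $W_l$. Each agent has a rejection flag $\eta^i$. The variables $\eta^i$, $w$ and $\varpi^1$ change only through instructions.

Running test $j$ means executing the following finite block.

1. *Reset.* For each $i$,
$$\dot\eta^i=-\beta^i\eta^i .$$
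2. *Probe.* For each $i$ and each $q\in Q$,
$$\dot\eta^i=\beta^iH\big(\|F^i(q)-v^i_q\|/\delta\big)(1-\eta^i).$$
3. *Report.* For each $i'\neq1$ in order of decreasing depth, its parent $i$ applies
$$\dot\eta^i=\beta^iH(\eta^{i'})(1-\eta^i).$$
4. *Write.* If $t\in J_k$ and test $j$ is $k$-decisive, agent 1 applies
$$\dot w=\beta^1\big(1-H(\eta^1)\big),\qquad\dot\varpi^1=\dot w\,(z_{k,j}-\varpi^1). \tag{9}$$
Otherwise this instruction does nothing.

The program concatenates these blocks so that every test occurs infinitely often. The query point of agent $i$ is a smooth function of $\sigma^i$ that equals $q$ on the window of each of its probes. Finally, the estimate is passed down the tree by
$$\dot\varpi^i=(m+1)\mu\,(\varpi^{\mathrm{pa}(i)}-\varpi^i),\qquad i\ne1. \tag{10}$$

The windows are locally finite, and $\gamma$ vanishes near the slot boundaries. Hence (8)–(10) and the instructions define a smooth distributed system, with $n+3$ states at the root and $n+2$ elsewhere.

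### D. Analysis

**Proof of Theorem 4.1:** *Step 1: The instructions are executed in order.* We show by induction on the depth that $0\le\dot\sigma^i\le\gamma e^{\sigma^i+D_i}$. This is clear at the root. For $i\ne1$, put $\ell=\sigma^{\mathrm{pa}(i)}-\sigma^i$ and $a=\gamma e^{\sigma^i+D_i}$. The induction hypothesis gives $0\le\dot\sigma^{\mathrm{pa}(i)}\le ae^{\ell-1}$, so
$$-a\ell\le\dot\ell\le a(e^{\ell-1}-\ell).$$
Comparison with the constant solutions $0$ and $1$ yields $0\le\ell\le1$. Since $\dot\sigma^i=a\ell$, the induction is complete.

Consequently $\sigma^1-(N-1)\le\sigma^i\le\sigma^1$. Successive windows are separated by a gap of length $N$. Each instruction therefore finishes before the next begins.

*Step 2: The tests are reliable.* The flags stay in $[0,1]$, and $\beta^i$ has integral $\ln3$ over a completed instruction. After the resets, all flags are at most $1/3$. Probes and reports never decrease a flag. They leave it unchanged if their factor $H$ is $0$, and raise it to at least $2/3$ if that factor is $1$. During the write instruction of test $j$, it follows that
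$$E_j(F)\le\tfrac13\ \Rightarrow\ \eta^1\le\tfrac13,\qquad E_j(F)\ge\tfrac23\ \Rightarrow\ \eta^1\ge\tfrac23 .$$
This has two consequences on $J_k$.

- Whenever $\dot w>0$, we have $F\in O_j$ for the current test, so $\|z_{k,j}-s_k(F)\|\le\epsilon_k$.
- A full run of a $k$-decisive test with $E_j(F)\le1/3$ increases $w$ by $\ln3$.

*Step 3: There is no finite escape.* Suppose the solution exists up to $t_{k-1}$, with $w(t_{k-1})\le\rho_{k-1}+1$ and $\|\varpi^1(t_{k-1})\|\le k$. This holds for $k=1$.

On $J_k$, the root clock stops when $w\ge\rho_k+2/3$. Hence $w\le\rho_k+1$ for as long as the solution exists. Also $\|\varpi^1\|\le k$ by (9), and the filters (10) are linear. Escape in $J_k$ would therefore require $\sigma^1\to\infty$.

In that case the test provided by (7) would be run infinitely often within $J_k$. Step 2 would give $w\to\infty$, a contradiction. By induction, the solution exists on $\mathcal T_p$.

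*Step 4: Each slot makes enough progress.* Suppose $w(t_k)<\rho_k$. Since $w$ is nondecreasing, $\frac{d}{dt}e^{-\sigma^1}=-\gamma$ throughout $J_k$. Then
$$e^{-\sigma^1(t_k)}=e^{-\sigma^1(t_{k-1})}-1\le0,$$
which is impossible. Thus
$$w(t_k)-w(t_{k-1})\ge\rho_k-\rho_{k-1}-1=\Delta_k. \tag{11}$$

By (9) and Step 2, for every $z$ and almost every $t\in J_k$,
$$\tfrac{d}{dt}\|\varpi^1-z\|\le\dot w\,\big(\|s_k(F)-z\|+\epsilon_k-\|\varpi^1-z\|\big). \tag{12}$$
Taking $z=s_k(F)$ and using (11) gives
$$\|\varpi^1(t_k)-s_k(F)\|\le\epsilon_k+2ke^{-\Delta_k}=2\epsilon_k .$$
Use this estimate at $t_{k-1}$ as the initial condition in (12). The result is (6), which proves (a).

*Step 5: Compact sets.* For (b), replace all clocks by one prescribed function of time, with $\dot\sigma=\Sigma_k\gamma(t)$ on $J_k$. Only the expression for $\dot w$ is now used, so $w$ need not be stored.

By (7), finitely many open sets $\{E_j<1/3\}$, with $j$ $k$-decisive, cover $Z_k$. Choose $\Sigma_k$ so large that each of these tests is run in full at least $\Delta_k$ times during $J_k$. Then (11) holds for $F\in Z_k$. Inequality (12) holds for all $F\in\mathcal A$, and (6) follows as before. Escape is impossible because the clock is prescribed. ∎

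**Remark 4.1.** The generator is an existence proof. Its coefficients encode the table $z_{k,j}$, and its query points and internal rates are unbounded. In part (a), the clocks and the counter are also unbounded on $\mathcal T_p$. Corollary 6.2(b) shows that unbounded controller states cannot be avoided in general.

## V. Local Tracking and Proofs of Sufficiency

Let $A$ be the $m\times m$ matrix with diagonal $(m,m-1,\dots,1)$, ones on the superdiagonal, and zeros elsewhere. Let $e_m$ be the last unit vector. The pair $(A,e_m)$ is controllable, so we can choose $\kappa\in\mathbb R^m$ such that $\Lambda=A-e_m\kappa^{\mathsf T}$ is Hurwitz. Omitting the superscript $i$, each agent applies
$$u=-\kappa_1\mu^m(x_1-\varpi)-\sum_{l=2}^m\kappa_l\,\mu^{m+1-l}x_l. \tag{13}$$

**Lemma 5.1.** Let Assumption 2.2 hold, let $\varpi^1$ be continuous on $\mathcal T_p$, and apply (10) and (13). The solution exists on $\mathcal T_p$, and the following hold for every $z\in\mathbb R^n$.

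- (a) If $\varpi^1\to z$, then $\varpi^i\to z$ and $y^i\to z$ for all $i$.
- (b) If $B=\sup_{\mathcal T_p}\mu^m\|\varpi^1-z\|<\infty$, then $\|x^i\|+\|u^i\|\le C(1+B+\|z\|+\|x^i(t_0)\|)$.

The constant $C$ depends only on $m,n,N,T,\theta$ and $\kappa$. The same conclusions hold for an individual agent whose own reference $\varpi^i$ satisfies the stated hypothesis.

The proof is in the appendix. Let $\Pi_k$ denote projection onto the closed ball of radius $k$ about the origin. If $s_k(F)=z$ for all large $k$, then (6) gives
$$\mu^m\|\varpi^1-z\|\le2^{m+1}T^{-m}\quad\text{on }J_k\text{ for all large }k. \tag{14}$$

**Proof of Theorem 3.1, (ii)$\Rightarrow$(iii):** Let $s$ be continuous on relatively closed sets $\mathcal F_1,\mathcal F_2,\dots$ that cover $\mathcal F$. Put
$$Y_k=\mathcal P_k\cap(\mathcal F_1\cup\dots\cup\mathcal F_k).$$
By Lemma 4.1, $Y_k$ is closed in $\mathcal F$ and $s|_{Y_k}$ is continuous, both in the sample topology. Extend $s|_{Y_k}$ to $\mathcal F$ by Tietze's theorem, and compose with $\Pi_k$ to obtain $s_k$.

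For each $F\in\mathcal F$, we have $s_k(F)=s(F)$ for all large $k$. Theorem 4.1(a), inequality (14) and Lemma 5.1 show that the cascade solves DPTO. The implication (iii)$\Rightarrow$(i) is immediate. ∎

**Proof of sufficiency in Theorem 3.2:** Let $s$ be uniformly continuous on relatively closed sets $\mathcal F_j$ that cover $\mathcal F$. Intersecting them with the sets $\mathcal K_M$ and reindexing, we may assume that their closures $K_j$ are compact. Then $K_j\cap\mathcal F=\mathcal F_j$, and $s|_{\mathcal F_j}$ has a continuous extension $\bar s_j$ to $K_j$.

For fixed $k$, the compact sets
$$K_{j,k}=\{F\in K_j:\varrho(F,K_l)\ge1/k\text{ for all }l<j\},\qquad j\le k,$$
are disjoint. Let $Z_k$ be their union. The map equal to $\bar s_j$ on $K_{j,k}$ is continuous on $Z_k$ and agrees with $s$ on $Z_k\cap\mathcal F$.

Since $Z_k$ is compact, it is closed in the sample topology, and the two topologies coincide on it. Extend the map to $\mathcal A=\bigcup_jK_j$ by Tietze's theorem in the sample topology, and compose with $\Pi_k$ to obtain $s_k$.

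Each $F\in\mathcal F$ lies in $Z_k$ for all large $k$, as one sees by taking the first $j$ with $F\in K_j$. Theorem 4.1(b), inequality (14) and Lemma 5.1 now give DPTO. The flags lie in $[0,1]$ and the $\varpi^i$ converge, so $\zeta$ is bounded. ∎

**Proof of sufficiency in Theorem 3.3:** Convex problems lie in $\mathcal P_1$, where the two topologies coincide.

For (a), compose the $k$-th continuous approximation of $s$ with $\Pi_k$. Inequality (6) gives $\varpi^1\to s(F)$, and Lemma 5.1(a) applies.

For (b), take $s_k=\Pi_k\circ s$. Inequality (14) holds once $k\ge\max\{2,\|s(F)\|+1\}$. On each earlier slot $J_k$ we have $\|\varpi^1\|\le k$. Hence $B$ is bounded by a nondecreasing function of $\|s(F)\|$, and Lemma 5.1 applies. ∎

## VI. Applications to Families of Problems

### A. Solvable Families

**Corollary 6.1.** Under Assumptions 2.1–2.3, for each of the following families a single smooth distributed cascade solves DPTO.

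- (a) All unconstrained problems with a unique global minimizer $z^*$. On the convex ones, there is a design whose bounds on $\xi,u$ depend on the problem only through $\|z^*\|$.
- (b) All convex problems that have a unique minimizer and admit Lagrange multipliers.
- (c) All unconstrained convex problems with real-analytic $f$ that have a minimizer.
- (d) All polynomial problems that have a minimizer. Here the controller states can be kept bounded.

**Proof:** Normalize $f^i(0)=0$. Convergence of problems then implies locally uniform convergence of their objectives.

(a) If $F_k\to F$ and $z^*(F_k)\to z$, then $z$ minimizes $f$, so $z=z^*(F)$. The sets $\{\|z^*\|\le M\}$ are therefore relatively closed, and $z^*$ is continuous on each. Theorem 3.1 applies.

In the convex case, $f>f(z^*)$ on every sphere about $z^*$. For a given sphere, this strict inequality persists under small perturbations, so nearby convex problems have their minimizers inside it. Thus $z^*$ is continuous, and Theorem 3.3(b) applies.

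(b) Let $\mathcal F_M$ consist of the problems that have a Karush–Kuhn–Tucker pair of norm at most $M$. The Karush–Kuhn–Tucker conditions pass to limits and imply optimality. By uniqueness, $\mathcal F_M$ is relatively closed and the minimizer is continuous on it.

(c) Let $U(F)=\{v:\langle\nabla f(z),v\rangle=0\text{ for all }z\}$. By analyticity, $f$ is constant on the line through any two minimizers. By convexity, it is then constant on every parallel line. Hence $S(F)$ is a translate of $U(F)$.

Limits of subspaces of $U(F_k)$ lie in $U(F)$ when $F_k\to F$. The sets $\{\dim U\ge j\}$ are therefore closed, and $U$ is continuous on each stratum $\{\dim U=j\}$. Each stratum is a difference of closed sets, hence a countable union of closed sets.

Select the unique minimizer of $f(z)+\|P_Uz\|^2$, where $P_U$ is orthogonal projection onto $U$. It belongs to $S(F)$, and it is continuous on each stratum by the convex argument in (a).

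(d) For problems of a fixed maximal degree, the relation $z\in S(F)$ is semialgebraic in $z$ and the coefficients. A semialgebraic set-valued map with nonempty values has a semialgebraic selection, continuous on each cell of a finite decomposition into locally closed cells [19, Chs. 3 and 6]. Each cell is a countable union of compact sets. Taking all degrees together gives a piecewise uniformly continuous selection, and Theorem 3.2 applies. ∎

When the objectives share a growth function, no search is needed. The generator of [2] suffices, with a suitable gain.

**Proposition 6.1.** Let Assumptions 2.1–2.2 hold and fix $\chi\in\mathcal K_\infty$. Consider the unconstrained convex problems with globally Lipschitz gradients that satisfy
$$f(z)-f(z^*)\ge c\,\chi(\|z-z^*\|)\quad\text{for }\|z-z^*\|\le1, \tag{15}$$
where $z^*$ and $c>0$ may depend on the problem. There is $\alpha\in\mathcal K_\infty$ such that the generator
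$$\begin{aligned}\dot\varpi^i&=-\alpha(\mu)\Big(\sum_ja_{ij}(\varpi^i-\varpi^j)+\nabla f^i(\varpi^i)+p^i\Big),\\ \dot p^i&=\alpha(\mu)\sum_ja_{ij}(\varpi^i-\varpi^j),\end{aligned} \tag{16}$$
started at zero and combined with (13), solves DPTO on this family with bounded controller states.

The proof is in the appendix. Strongly convex objectives satisfy (15) with $\chi(s)=s^2$.

### B. Unsolvable Families

**Corollary 6.2.** For any agents (1) and any $N,n\ge1$, no well-posed controller does any of the following.

- (a) Solve DPTO for all unconstrained $C^\infty$ convex problems with $1$-Lipschitz gradients and nonempty compact solution sets.
- (b) Solve DPTO with bounded controller states for all strictly convex problems in (a).
- (c) Solve DPTO for $f^i(z)=\frac12\|z+e_1\|^2$ and all feasible $C^\infty$ convex constraints, where $e_1$ is the first unit vector.

**Proof:** Let $\psi(s)=0$ for $s\le0$ and $\psi''(s)=e^{-1/s}$ for $s>0$, with $\psi(0)=\psi'(0)=0$. For an interval $I=[a,b]$, put $\psi_I(s)=\psi(a-s)+\psi(s-b)$.

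Let $\Omega=\{\mathsf L,\mathsf R,\mathsf K\}^{\mathbb N}$, a compact metrizable space. For $\pi\in\Omega$, start from $I_0=[0,1]$. Let $I_k$ be the left third of $I_{k-1}$, its right third, or all of it, according as $\pi_k=\mathsf L,\mathsf R,\mathsf K$. Define
$$G_\pi=\sum_{k\ge1}2^{-k}\psi_{I_k}.$$
This function is $C^\infty$ and nonnegative, with $0\le G_\pi''\le1$. It vanishes exactly on the nonempty set $I_\pi=\bigcap_kI_k$. Both $G_\pi$ and $G_\pi'$ depend continuously on $\pi$, uniformly on bounded sets.

Let $\pi'$ be a finite word, and let $[a,b]$, with $a<b$, be the interval it produces. As $j\to\infty$, the two sequences
$$\pi'\mathsf K^j\mathsf L\mathsf L\cdots\qquad\text{and}\qquad\pi'\mathsf K^j\mathsf R\mathsf R\cdots \tag{17}$$
both converge to $\pi'\mathsf K\mathsf K\cdots$. Their zero sets are $\{a\}$ and $\{b\}$, respectively, for every $j$.

(a) Give every agent the objective $G_\pi(z_1)+\frac12\sum_{l\ge2}z_l^2$. A piecewise continuous selection would induce a countable closed cover of $\Omega$. By Baire's theorem, the selection would be continuous on the set of all sequences beginning with some word $\pi'$. This contradicts (17), so Theorem 3.1 excludes a controller.

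(b) Let $\Omega^*$ consist of the sequences with infinitely many letters other than $\mathsf K$. For these, $I_\pi$ is a point and $G_\pi''>0$ elsewhere, so the objective is strictly convex. The set $\Omega^*$ is a $G_\delta$ in $\Omega$, hence a Baire space.

A piecewise uniformly continuous selection would be uniformly continuous on the problems given by all members of $\Omega^*$ that begin with some word $\pi'$. The two sequences (17) lie in this set. The distance between their problems tends to zero, while their minimizers stay $b-a$ apart. Theorem 3.2 excludes a controller.

(c) Take $c^i(z)=G_\pi(z_1)$. The unique minimizer has first coordinate $\min I_\pi$. This equals $b$ along the second sequence in (17) and $a$ at its limit. Conclude as in (a). ∎

**Remark 6.1.** Under Assumptions 2.1–2.2, boundedness is the only obstacle in Corollary 6.2(a). The minimizer of $f(z)+\|z\|^2/k$ is continuous in $F$ and converges to the minimizer of $f$ of least norm. By Theorem 3.3(a), output convergence alone is achievable for all unconstrained convex problems that have a minimizer.

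**Remark 6.2.** Proposition 6.1 and Corollary 6.2(b) delimit what a faster time-varying gain can do. For each growth function, some gain in (16) works. No single gain, and no other well-posed controller with bounded states, works for all smooth strictly convex objectives. Corollary 6.1(a) solves that family by allowing an unbounded adaptive clock.

## VII. Conclusion

For the agents and functions of Assumptions 2.1–2.3, prescribed-time optimization by locally Lipschitz controllers is possible exactly when a minimizer can be selected piecewise continuously. A distributed cascade of fixed dimension attains this limit. Convexity is neither necessary nor sufficient.

The constructions use exact evaluations at auxiliary points, and the general generator is not efficient. It remains open to characterize solvability when gradients are measured only at the agents' physical outputs.

## Appendix

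**Proof of Lemma 4.1:** Let $F_k\in\mathcal P_L$ converge on $\mathbb Q^n$ to a problem $F$. It suffices to show that $F\in\mathcal P_L$ and that every subsequence has a further subsequence converging locally uniformly. We may therefore assume that each function keeps one of the three types along the sequence. Denote its gradients by $G_k$ and their limit by $G$.

In the Lipschitz case, both claims follow from equicontinuity. In the polynomial case, the coefficients are fixed linear functions of the values on a finite rational grid, so they converge.

In the convex case, the $G_k$ are monotone. So is $G$, first on $\mathbb Q^n$ and then everywhere by continuity. Let $z_k\to z$, and choose finitely many rational points $q_l$ whose convex hull contains the ball of radius $2$ about $z$. For large $k$,
$$\|G_k(z_k)\|\le\max_l\langle G_k(z_k),q_l-z_k\rangle\le\max_l\langle G_k(q_l),q_l-z_k\rangle .$$
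Thus $G_k(z_k)$ is bounded. Any limit point $v$ satisfies $\langle v-G(q),z-q\rangle\ge0$ for rational $q$, and hence for all $q$. Taking $q=z-\lambda e$ with $\lambda\downarrow0$ and $e$ arbitrary gives $v=G(z)$. So $G_k(z_k)\to G(z)$ whenever $z_k\to z$, which is locally uniform convergence.

The constraint values converge locally uniformly by integration from $z=0$. ∎

**Proof of Lemma 5.1:** Existence follows from linear growth on compact subintervals of $\mathcal T_p$. Let $\nu=0$ for (a) and $\nu=m$ for (b).

For $i\ne1$, put $\tilde\varpi^i=\mu^\nu(\varpi^i-z)$, and define $\tilde\varpi^1$ in the same way. Equation (10) becomes
$$\dot{\tilde\varpi}^i=-(m+1-\nu)\mu\,\tilde\varpi^i+(m+1)\mu\,\tilde\varpi^{\mathrm{pa}(i)}.$$
Since $\int\mu\,dt=\infty$, boundedness and convergence to zero both pass from parent to child. In case (b), this gives $\sup\|\tilde\varpi^i\|\le C(B+\|z\|)$. It remains to treat one agent.

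Define
$$\omega_1=\mu^\nu(x_1-z),\qquad\omega_l=\mu^{\nu+1-l}x_l\quad(2\le l\le m).$$
By (2), (13) and $\dot\mu=\mu^2$,
$$\dot\omega=\mu\big[(\Lambda-(m-\nu)I)\otimes I_n\big]\omega+\mu\kappa_1\,e_m\otimes\tilde\varpi+\Phi,$$
where $\Phi_l=\mu^{\nu+1-l}\varphi_l$. Assumption 2.2 and $\mu\ge1/T$ give
$$\|\Phi\|\le C\|\omega\|+C(1+\|z\|)\mu^{\nu+1-m}.$$

Let $P\succ0$ solve $P\Lambda+\Lambda^{\mathsf T}P=-I$, and put $V=(\omega^{\mathsf T}(P\otimes I_n)\omega)^{1/2}$. For some $c_0,C_0>0$ and almost every $t$,
$$\dot V\le-(c_0\mu-C_0)V+C_0\mu R,\qquad R=\|\tilde\varpi\|+(1+\|z\|)\mu^{\nu-m}.$$
Hence $\tilde V=e^{-C_0(t-t_0)}V$ satisfies $\dot{\tilde V}\le-c_0\mu\tilde V+C_0\mu R$.

In case (a), $R\to0$, so $\tilde V\to0$ and $x_1\to z$. In case (b),
$$\tilde V\le\max\{V(t_0),\,(C_0/c_0)\sup R\}.$$
This bounds $x$. It also bounds $u=-(\kappa^{\mathsf T}\otimes I_n)\omega+\kappa_1\tilde\varpi$, as claimed. ∎

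**Proof of Proposition 6.1:** Use the time variable $\tau=\int_{t_0}^t\alpha(\mu)\,dt$, in which (16) does not depend on $\alpha$. Let $\bar{\mathcal L}=\mathcal L\otimes I_n$, with pseudoinverse $\bar{\mathcal L}^+$. Put $\varpi^*=1_N\otimes z^*$ and $p^{*,i}=-\nabla f^i(z^*)$. Both $p$ and $p^*$ lie in the range of $\bar{\mathcal L}$. The function
$$V=\tfrac12\|\varpi-\varpi^*\|^2+\tfrac12(p-p^*)^{\mathsf T}\bar{\mathcal L}^+(p-p^*)$$
satisfies
$$\frac{dV}{d\tau}=-\varpi^{\mathsf T}\bar{\mathcal L}\varpi-\sum_i\langle\nabla f^i(\varpi^i)-\nabla f^i(z^*),\varpi^i-z^*\rangle\le0 .$$
In particular, the generator states are bounded.

If the derivative vanishes, then $\varpi=1_N\otimes z$ with $\langle\nabla f(z),z-z^*\rangle=0$. Convexity and (15) give $z=z^*$. On an invariant set this forces $p=p^*$. By LaSalle's principle, $V$ decreases to zero.

Let $K_M$ consist of the problems in the family that have $M$-Lipschitz gradients, satisfy $\|F(0)\|\le M$ and $\|z^*\|\le M$, and satisfy (15) with $c=1/M$. These sets are compact, increase with $M$, and cover the family. On each of them $z^*$ is continuous, and so is $F\mapsto V(\tau;F)$ for fixed $\tau$.

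By Dini's theorem, there is $\tau_k$ such that $V(\tau_k;F)\le\epsilon_k^2/2$ on $K_k$. Choose $\alpha\in\mathcal K_\infty$ with
$$\int_{t_0}^{t_{k-1}}\alpha(\mu)\,dt\ge\tau_k\qquad\text{for all }k\ge2 .$$
For each problem and all large $k$, we then have $\|\varpi^i-z^*\|\le\epsilon_k$ on $J_k$. Thus $\mu^m\|\varpi^i-z^*\|$ is bounded, and Lemma 5.1 completes the proof. ∎
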